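\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\raggedbottom
\title[Optimal decay with variable delay]{The optimal worst-case decay of controlled degenerate parabolic equations with a time-varying delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a localized control can make the solution of a one-dimensional degenerate parabolic equation with a time-varying state delay tend to zero, when the lower-order coefficients are merely bounded functions of time and space. The diffusion coefficient satisfies $xa'/a\to K\in[0,2)$ at the degenerate endpoint, the delay lies between two positive constants, and the delay map $g(t)=t-\tau(t)$ is increasing and bi-Lipschitz. Let $N(t)$ be the number of times that $g$ can be applied to $t$ without reaching a negative time. We prove that every initial state can be made to decay like $C^{N(t)}(N(t)!)^{-3/2}$, and that the rate $\rho^{-N(t)}$ costs at most $\exp(C\rho^{2/3})$. For every such delay, both exponents are optimal in the class of real bounded coefficients, provided that $a$ is $C^2$ on some interval outside the control region. The upper bounds come from a Carleman estimate with no loss at the degenerate point. The lower bounds come from a real, scalar, one-dimensional construction of Meshkov type which exploits the delay.
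\end{abstract}
\maketitle

\section{Introduction}
We study, on an infinite time horizon, the retarded control system
\begin{equation}\label{sys}
\begin{cases}
y_t=(a(x)y_x)_x+b(t,x)y+c(t,x)y(t-\tau(t),x)+\mathbf 1_\omega u&\text{in }Q,\\
y(t,0)=y(t,1)=0&\text{in the WD case},\\
(ay_x)(t,0)=y(t,1)=0&\text{in the SD case},\\
y(0,\cdot)=y_0,\qquad y=\Theta\ \text{ on }(-\tau(0),0)\times(0,1).
\end{cases}
\end{equation}
Here $Q=(0,\infty)\times(0,1)$, the coefficients $b,c\in L^\infty(Q)$ are real, and the control acts on $Q_\omega=(0,\infty)\times\omega$ for a nonempty open interval $\omega\Subset(0,1)$. The data $(y_0,\Theta)$ belong to
\[
M_\tau=L^2(0,1)\times L^2((-\tau(0),0)\times(0,1)).
\]
The coefficient $a$ vanishes at $x=0$. The weakly degenerate (WD) and strongly degenerate (SD) cases are defined in Hypothesis~\ref{hyp:a}; the model is $a(x)=x^K$ with $0<K<2$.

\begin{hypothesis}[Admissible delay]\label{hyp:delay}
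The function $\tau$ is Lipschitz on $[0,\infty)$. For some constants $\tau^*\ge\tau_*>0$ and $L\ge2$, and with $g(t)=t-\tau(t)$,
\[
\tau_*\le\tau\le\tau^*,\qquad L^{-1}\le g'\le L\quad\text{a.e.}
\]
We put $\eta=g^{-1}$, $t_0=0$, $t_{n+1}=\eta(t_n)$, and
\[
N(t)=n\qquad\text{for }t_n\le t<t_{n+1}.
\]
\end{hypothesis}

Ammar-Khodja et al.~\cite{A5} proved that a nondegenerate equation with constant delay can be steered to $y(T)=0$ if $c$ vanishes fast enough outside $\omega$ as $t\to T$. Ait Benhassi, Fadili and Maniar \cite{ABFM} obtained such a theorem for \eqref{sys}. They point out that a state which reaches zero need not remain there, because the delayed term sets it in motion again. This suggests the following question. \emph{If $c$ is only bounded, how small can a control keep the state for all large times, and how does the answer depend on the delay map?}

The earlier results that we know concern exponential rates. Boundary feedbacks for reaction--diffusion equations with a state delay were designed by Hashimoto and Krstic \cite{HK} and, for constant coefficients and time-varying delays, by Lhachemi and Shorten \cite{LS}. Ma, Wang and Yu \cite{MWY} study stabilization of retarded systems at an arbitrary exponential rate, with an application to the heat equation with a constant delayed coefficient. For the heat equation without delay, Xiang \cite{Xiang} obtains the rate $e^{-\lambda t}$ at the cost $e^{C\sqrt\lambda}$. In \eqref{sys} the delayed term couples all the eigenmodes, so the problem does not split into scalar delay equations.

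Our answer is related to a different line of work. Fern\'andez-Cara and Zuazua \cite{FZ} showed that the observability constant of the heat equation with a potential $V$ involves the factor $\exp(C\|V\|_\infty^{2/3})$. Duyckaerts, Zhang and Zuazua \cite{DZZ} proved that the power $2/3$ is optimal for systems in dimension at least two. They used Meshkov's complex-valued solution of a planar Schr\"odinger equation with decay $\exp(-|x|^{4/3})$ \cite{Mesh}. We show that, for a retarded equation, this decay already occurs with one real unknown and one space variable.

Our results read as follows.

\begin{theorem}[Factorial decay]\label{thm:upper}
Assume Hypotheses~\ref{hyp:delay} and~\ref{hyp:a}. There is a constant $C$, depending only on $a,\omega,\|b\|_\infty,\|c\|_\infty,\tau_*,\tau^*$ and $L$, such that the following holds for all $(y_0,\Theta)\in M_\tau$.
\begin{enumerate}
\item[(i)] For every $\rho\ge2$, there is $u\in L^2(Q_\omega)$ for which the solution of \eqref{sys} satisfies
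\[
\sup_{t\ge0}\rho^{N(t)}\|y(t)\|+\|\rho^Nu\|_{L^2(Q_\omega)}\le \exp(C\rho^{2/3})\,\|(y_0,\Theta)\|_{M_\tau}.
\]
\item[(ii)] There is $u\in L^2(Q_\omega)$ such that, for every $n\ge0$,
\[
\sup_{t_n\le t\le t_{n+1}}\|y(t)\|+\|u\|_{L^2((t_n,t_{n+1})\times\omega)}\le\frac{C^{n+1}}{(n!)^{3/2}}\,\|(y_0,\Theta)\|_{M_\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality for every admissible delay]\label{thm:lower}
Assume Hypotheses~\ref{hyp:delay} and~\ref{hyp:a}. Suppose that $a\in C^2(\overline I)$ for some nonempty open interval $I\Subset(0,1)\setminus\overline\omega$, and take
\begin{equation}\label{eq:b}
b=\Big(\frac{a''}4-\frac{(a')^2}{16a}\Big)\mathbf 1_I .
\end{equation}
In the following statements, $c$ is real, vanishes for $x\notin I$, and satisfies $\|c\|_\infty\le1$. The conclusions hold for every history $\Theta$ and every control $u\in L^2_{\rm loc}([0,\infty);L^2(\omega))$.
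\begin{enumerate}
\item[(i)] There is $C>0$ such that, for every $\rho\ge C$, there exist a coefficient $c$ and an initial state with $\|y_0\|=1$ for which
\[
\sup_{t\ge0}\rho^{N(t)}\|y(t)\|_{L^2(I)}\ge\exp(\rho^{2/3}/C).
\]
\item[(ii)] For every positive sequence $\varepsilon_n\to0$, there exist a coefficient $c$ and a dense $G_\delta$ set of initial states $y_0\in L^2(0,1)$ for which
\[
\limsup_{t\to\infty}\ \varepsilon_{N(t)}^{-N(t)}\,(N(t)!)^{3/2}\,\|y(t)\|_{L^2(I)}=\infty .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} concerns the worst case in the class of bounded coefficients; particular coefficients may allow faster decay. It places no restriction on the size of the control. Both theorems extend to a Dirichlet control at $x=1$, see Section~\ref{sec:boundary}. If $\tau\equiv h$, the choice $\rho=e^{\lambda h}$ shows that the logarithm of the worst-case cost of the rate $e^{-\lambda t}$ has the order $e^{2\lambda h/3}$.

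\begin{corollary}[Periodic delay]\label{cor:periodic}
Assume Hypotheses~\ref{hyp:delay} and~\ref{hyp:a}, let $\tau$ be periodic, and set $\bar\tau=\lim t_n/n$. For all data there is a control such that
\[
\|y(t)\|\le\exp\Big(-\frac{3}{2\bar\tau}\,t\ln t+Ct\Big)\|(y_0,\Theta)\|_{M_\tau},\qquad t\ge1 .
\]
If $a$ is as in Theorem~\ref{thm:lower}, there are bounded $b,c$ and data for which
\[
\min_u\ \limsup_{t\to\infty}\frac{\ln\|y(t)\|}{t\ln t}=-\frac3{2\bar\tau}.
\]
\end{corollary}
\begin{proof}
The map $\eta$ is the restriction of a lift of a circle homeomorphism. Hence the limit $\bar\tau$ exists, it is the rotation number of this lift in units of time, and $t_n-n\bar\tau$ is bounded \cite[Chapter~11]{KH}. Stirling's formula gives $\ln N(t)!=\bar\tau^{-1}t\ln t+O(t)$. Now apply part (ii) of both theorems, with $\varepsilon_n=1/\ln(n+2)$.
\end{proof}

\begin{remark}[Locking of the rate]
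The number $\bar\tau$ is not in general the mean value of $\tau$. Consider the example $\tau(t)=h+\varepsilon\sin(2\pi t/T)$ of \cite{ABFM}, with $0<\varepsilon<h$ and $2\pi\varepsilon<T$. If $|h-T|\le\varepsilon$, then $\tau(s)=T$ for some $s\geq0$, so that $\eta^n(s)=s+nT$ and $\bar\tau=T$. The constant $3/(2\bar\tau)$ therefore stays fixed while $h$ varies in this range. The relevance of circle maps to equations with periodic delay was emphasized by M\"uller, Otto and Radons \cite{MOR} in their study of Lyapunov spectra.
\end{remark}

Section~\ref{sec:notation} contains the assumption on $a$ and a temporal weight adapted to $g$. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:boundary} deals with boundary controls, and Section~\ref{sec:conclusion} mentions what remains open.

The norm and scalar product of $L^2(0,1)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letter $C$ stands for positive constants whose value may vary. Compositions act on time only: $(z\circ\eta)(t,x)=z(\eta(t),x)$.

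\section{Degeneracy hypothesis and notation}\label{sec:notation}

\begin{hypothesis}[Degeneracy]\label{hyp:a}
The function $a\in C([0,1])\cap C^1((0,1])$ is positive on $(0,1]$, vanishes at $0$, and
\[
\lim_{x\to0^+}\frac{xa'(x)}{a(x)}=K\in[0,2).
\]
The WD case is $K<1$, and the SD case is $K\ge1$.
\end{hypothesis}

This type of assumption appears in \cite{MV}. Compared with the one-sided inequality $xa'\le K_aa$ of \cite{ACF,ABFM}, it asks more at $x=0$ and less elsewhere.

Let $H_a^1$ be the space of $z\in L^2(0,1)\cap H^1_{\rm loc}((0,1])$ such that $\sqrt a\,z_x\in L^2(0,1)$ and $z(1)=0$, with the additional condition $z(0)=0$ in the WD case. Let $Az=(az_x)_x$ be the nonpositive self-adjoint operator defined by the closed form $\int_0^1az_x^2\,dx$ on $H_a^1$. We denote by $\mathcal Z$ the space of functions in $L^2(0,\infty;D(A))\cap H^1(0,\infty;L^2(0,1))$ that vanish for large $t$.

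We need a Lipschitz substitute for $\rho^{N(t)}$ which grows by a factor comparable to $\rho$ between $t$ and $\eta(t)$, for every $t$. It is obtained by averaging along about $\ln\rho$ iterates of $\eta$.

\begin{lemma}[Temporal weight]\label{lem:clock}
For every $\rho>1$ there is a Lipschitz function $\gamma$ on $[0,\infty)$ such that $\gamma(0)=0$ and
\[
\rho^N\le e^\gamma\le\rho^{N+1},\qquad
0\le\gamma'\le\tau_*^{-1}\sqrt\rho\,\ln\rho,\qquad
L^{-2}\rho\le e^{\gamma\circ\eta-\gamma}\le L^2\rho .
\]
\end{lemma}
\begin{proof}
Let $\nu$ be affine on each $[t_n,t_{n+1}]$ with $\nu(t_n)=n$. Since $t_{n+1}-t_n=\tau(t_{n+1})$, we have $0\le\nu'\le1/\tau_*$. Put
\[
p=\Big\lceil\frac{\ln\rho}{2\ln L}\Big\rceil,\qquad
\gamma=\frac{\ln\rho}p\sum_{i=0}^{p-1}(\nu\circ\eta^i-i).
\]
Then $\gamma$ is increasing and $\gamma(t_n)=n\ln\rho$, which gives the first property. The second follows from $L^{p-1}\le\sqrt\rho$. Finally, both $\nu$ and $\nu\circ\eta^p-p$ map $[t_n,t_{n+1}]$ onto $[n,n+1]$, so
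\[
|\gamma\circ\eta-\gamma-\ln\rho|=\frac{\ln\rho}p\,|\nu\circ\eta^p-p-\nu|\le2\ln L.\qedhere
\]
\end{proof}

\section{Distributed control}\label{sec:upper}
\subsection{Well-posedness and the adjoint operator}
Set
\[
\mathcal Ly=y_t-Ay-by-c\,(y\circ g),\qquad
\mathcal L^*z=-z_t-Az-bz-\eta'\,(cz)\circ\eta .
\]
On $(t_n,t_{n+1})$, the delayed term is known from the preceding interval, and it is square integrable because $g'\ge1/L$. Solving step by step, as in \cite[Proposition~3.1]{ABFM}, one finds that $\mathcal Ly=F$ with data $(y_0,\Theta)$ has a unique solution $y\in C([0,T];L^2(0,1))\cap L^2(0,T;H_a^1)$, and
\begin{equation}\label{eq:energy}
\sup_{[0,T]}\|y\|+\|y\|_{L^2(0,T;H_a^1)}\le C_T\big(\|(y_0,\Theta)\|_{M_\tau}+\|F\|_{L^2((0,T)\times(0,1))}\big).
\end{equation}

\subsection{A Carleman estimate without loss at the degenerate point}
In the estimates of \cite{ACF,ABFM}, the cube of the large parameter multiplies $x^2z^2/a$, whose coefficient vanishes at $0$. To reach the exponent $2/3$ we need it in front of $z^2$. We follow the method of Fursikov and Imanuvilov \cite{FI}, but with a different power of $x$ in the weight, smoothed at a scale that depends on the parameter. Other power weights were used in \cite{CTY} for an observation at the degenerate endpoint.

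\begin{proposition}[Carleman estimate]\label{prop:carleman}
There are $C,\sigma_0>0$, depending only on $a$ and $\omega$, with the following property. For every $\sigma\ge\sigma_0$ there is $\psi\in C([0,1])$ with $-C\le\psi\le-1$ such that, for $\varphi(t,x)=\sigma(1+t^{-2})\psi(x)$ and all $z\in\mathcal Z$,
\begin{equation}\label{eq:carleman}
\sigma^3\iint_Qe^{2\varphi}z^2\le C\iint_Qe^{2\varphi}|z_t+Az|^2+C\iint_{Q_\omega}z^2 .
\end{equation}
\end{proposition}
\begin{proof}
\textbf{Step A: The weight.}
Since $K<2$, we can fix $\beta$ with $K/2<\beta<(1+K)/3$; then $0<\beta<1$. Fix $\omega_0=(x_1,x_2)\Subset\omega$. There are $x_0\in(0,x_1)$ and $d_0>0$ such that
\[
3\beta-1\le\frac{xa'}a\le2\beta-d_0\qquad\text{on }(0,x_0].
\]
Consequently $x^{1+\beta}/a$ increases from $0$ on $(0,x_0]$, and
\begin{equation}\label{eq:a-bounds}
C^{-1}x^{2\beta}\le a(x)\le Cx^{3\beta-1}\qquad\text{on }(0,1].
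\end{equation}
Let $M\ge1$ be a constant, to be fixed in Step C. For $\sigma$ large in terms of $M$, define $\epsilon\in(0,x_0/4)$ by $\sigma\epsilon^{1+\beta}=Ma(\epsilon)$. For such $\sigma$,
\begin{equation}\label{eq:eps}
\sigma x^{1+\beta}\ge Ma(x)\qquad\text{on }[\epsilon,1].
\end{equation}

Choose $\mu_0\in C^\infty([0,\infty))$ such that $\mu_0(X)=X$ on $[0,1]$, and such that $X\mu_0'/\mu_0$ takes values in $[\beta,1]$ and equals $\beta$ for $X\ge2$. Set $\mu(x)=\epsilon^\beta\mu_0(x/\epsilon)$ on $[0,x_0]$. On $[2\epsilon,x_0]$ this is a fixed multiple of $x^\beta$. Extend $\mu$ smoothly to $[0,1]$, independently of $\epsilon$, so that
\[
\mu>0,\quad \frac{2\mu'}\mu>\frac{a'}a\quad\text{on }[x_0,x_1],\qquad
\mu<0,\quad \frac{2\mu'}\mu<\frac{a'}a\quad\text{on }[x_2,1].
\]
Write $D=2\mu'-\mu a'/a$ and $x_\epsilon=\max\{x,\epsilon\}$. With constants independent of $\epsilon$,
\begin{equation}\label{eq:mu}
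\begin{aligned}
&D\ge C^{-1}x_\epsilon^{\beta-1},\qquad |\mu|\ge C^{-1}x\,x_\epsilon^{\beta-1}&&\text{outside }\omega_0,\\
&|D|+|\mu|/x\le Cx_\epsilon^{\beta-1},\qquad|\mu''|\le Cx^{\beta-2}\mathbf 1_{[\epsilon,1]}&&\text{on }(0,1].
\end{aligned}
\end{equation}
By \eqref{eq:a-bounds}, $|\mu|/a\le Cx^{-\beta}$. Hence $\psi(x)=\int_0^x\mu/a-C_0$ satisfies $-2C_0\le\psi\le-1$ for a suitable $C_0$ independent of $\epsilon$. Put $s(t)=\sigma(1+t^{-2})$, so that $\varphi=s\psi$ and
\begin{equation}\label{eq:s}
s\ge\sigma,\qquad|s'|+|s''|\le8s^2/\sigma .
\end{equation}

\medskip\noindent\textbf{Step B: The identity.}
Since $e^\varphi$ vanishes to infinite order at $t=0$, a cutoff in time reduces the proof to the case where $z=0$ near $t=0$. Let $w=e^\varphi z$ and $q=s^2\mu^2/a-s'\psi$. Then $e^\varphi(z_t+Az)=P_1w+P_2w$, where
\[
P_1w=(aw_x)_x+qw,\qquad P_2w=w_t-2s\mu w_x-s\mu'w .
\]
We shall use that $xF(x)\to0$ along a sequence $x\to0$ whenever $F\in L^1(0,1)$. Since $\mu^2/a$ and $\mu'$ are bounded, multiplication by $e^{\varphi(t,\cdot)}$ preserves $H_a^1$. It also preserves $D(A)$: when the form is tested against $\zeta\in H_a^1$, the only new boundary term is $O(x|z\zeta|)$. Thus $w\in\mathcal Z$, and $\iint_Q(aw_x)_xw_t=0$. The other products are
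\begin{align*}
-\iint_Q(aw_x)_x\,s\mu'w&=\iint_Q\big(s\mu'aw_x^2+sa\mu''ww_x\big),\\
-2\iint_Q(aw_x)_x\,s\mu w_x&=\iint_Qs\Big(\mu'-\frac{\mu a'}a\Big)aw_x^2-\int_0^\infty s\,(\mu aw_x^2)|_{x=1}\,dt,\\
\iint_Qqw\,P_2w&=\iint_Q\Big(s\mu q_x-\frac12q_t\Big)w^2 .
\end{align*}
The first equality is the definition of $A$. In the other two, the boundary terms at $0$ are $O(x(aw_x^2+w^2))$ for fixed $t$, so they do not contribute. As $\mu(1)<0$, we obtain
\begin{equation}\label{eq:identity}
\begin{aligned}
\iint_QP_1w\,P_2w\ge{}&\iint_QsD\Big(aw_x^2+\frac{s^2\mu^2}aw^2\Big)+\iint_Qsa\mu''ww_x\\
&+\iint_Q\Big(\frac12s''\psi-2ss'\frac{\mu^2}a\Big)w^2=:J_1+J_2+J_3 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step C: Coercivity.}
Set
\[
G=\iint_Q\Big(s\,x_\epsilon^{\beta-1}aw_x^2+s^3\frac{x^2x_\epsilon^{3\beta-3}}aw^2\Big),\qquad
G_0=\int_0^\infty\!\!\int_{\omega_0}(sw_x^2+s^3w^2).
\]
By \eqref{eq:mu}, $J_1\ge C^{-1}G-CG_0$. By the arithmetic--geometric mean inequality,
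\begin{equation}\label{eq:mean}
2\iint_Qs^2x\,x_\epsilon^{2\beta-2}|ww_x|\le G .
\end{equation}
From \eqref{eq:eps} and \eqref{eq:mu} we get $sa|\mu''|\le CM^{-1}s^2x^{2\beta-1}\mathbf 1_{[\epsilon,1]}$, so $|J_2|\le CG/M$. The constants so far do not depend on $M$. We fix $M$ so large that $J_1+J_2\ge C^{-1}G-CG_0$.

We claim that
\begin{equation}\label{eq:gain}
\sigma\iint_Qs^2w^2\le CG .
\end{equation}
The part of the integral where $x\ge\epsilon$ is covered by \eqref{eq:a-bounds}. For the other part, integrate the derivative of $\min\{x,2\epsilon-x\}\,w^2$ over $(0,2\epsilon)$ to get
\[
\int_0^\epsilon w^2dx\le\int_\epsilon^{2\epsilon}w^2dx+2\int_0^{2\epsilon}x|ww_x|\,dx .
\]
Multiply by $s^2\epsilon^{2\beta-2}$ and integrate in time. By \eqref{eq:eps} and \eqref{eq:mean}, the right-hand side is then at most $CG$. Since
\[
\epsilon^{2\beta-2}=\frac\sigma M\,\frac{\epsilon^{3\beta-1}}{a(\epsilon)}\ge\frac\sigma C,
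\]
the claim follows. Now \eqref{eq:mu}, \eqref{eq:s}, \eqref{eq:gain} and $x_\epsilon^{\beta-1}\ge1$ give $|J_3|\le CG/\sigma$. For large $\sigma$ we conclude that
\begin{equation}\label{eq:almost}
\iint_Q|P_1w|^2+G\le C\iint_Qe^{2\varphi}|z_t+Az|^2+CG_0 .
\end{equation}

\medskip\noindent\textbf{Step D: The local term.}
Take $\chi\in C_c^\infty(\omega)$ equal to $1$ on $\omega_0$. Multiply $P_1w$ by $s\chi^2w$, integrate by parts, and use $|q|\le Cs^2$. Young's inequality yields
\[
G_0\le\frac C\sigma\iint_Q|P_1w|^2+C\iint_{Q_\omega}s^3w^2 .
\]
The first term on the right is absorbed in \eqref{eq:almost}. Since $s^3e^{2\varphi}\le s^3e^{-2s}\le C$, inequality \eqref{eq:carleman} follows from \eqref{eq:gain}.
\end{proof}

\subsection{Absorption of the advanced term}
After conjugation by the temporal weight, the advanced term acts like a potential of size $\rho$.

\begin{lemma}[Weighted observability]\label{lem:obs}
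Let $\rho\ge2$ and let $\gamma$ be given by Lemma~\ref{lem:clock}. For every $z\in\mathcal Z$,
\[
\|e^{-\gamma}z\|_{L^2((1,\infty)\times(0,1))}\le e^{C\rho^{2/3}}\big(\|e^{-\gamma}\mathcal L^*z\|_{L^2(Q)}+\|e^{-\gamma}z\|_{L^2(Q_\omega)}\big).
\]
\end{lemma}
\begin{proof}
The function $\tilde z=e^{-\gamma}z$ belongs to $\mathcal Z$ and satisfies
\[
\tilde z_t+A\tilde z=-e^{-\gamma}\mathcal L^*z-(b+\gamma')\tilde z-\eta'e^{\gamma\circ\eta-\gamma}(c\tilde z)\circ\eta .
\]
The weight $\varphi$ increases with $t$, so $\varphi\le\varphi\circ\eta$. A change of variables gives
\[
\iint_Qe^{2\varphi}|\eta'\,\tilde z\circ\eta|^2\le L\iint_Qe^{2\varphi}\tilde z^2 .
\]
By Lemma~\ref{lem:clock}, $|b+\gamma'|+e^{\gamma\circ\eta-\gamma}\le C\rho$. Hence \eqref{eq:carleman} implies
\[
(\sigma^3-C\rho^2)\iint_Qe^{2\varphi}\tilde z^2\le C\iint_Q|e^{-\gamma}\mathcal L^*z|^2+C\iint_{Q_\omega}\tilde z^2 .
\]
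Take for $\sigma$ a large multiple of $\rho^{2/3}$, and note that $\varphi\ge-C\sigma$ for $t\ge1$.
\end{proof}

\subsection{Proof of the factorial decay}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $X_0=\|(y_0,\Theta)\|_{M_\tau}$.

(i) Let $\bar y$ be the uncontrolled solution. Let $\chi(t)$ be smooth, with $\chi=1$ for $t\le1$ and $\chi=0$ for $t\ge2$. The function
\[
F=-\mathcal L(\chi\bar y)=-\chi'\bar y-c\,(\chi-\chi\circ g)\,(\bar y\circ g)
\]
vanishes unless $1\le t\le2+\tau^*$. On $[0,2+\tau^*]$ we have $e^\gamma\le\rho^C$. By \eqref{eq:energy} and Lemma~\ref{lem:obs},
\[
\Big|\iint_QFz\Big|\le e^{C\rho^{2/3}}X_0\big(\|e^{-\gamma}\mathcal L^*z\|_{L^2(Q)}+\|e^{-\gamma}z\|_{L^2(Q_\omega)}\big),\qquad z\in\mathcal Z .
\]
The Hahn--Banach and Riesz theorems provide $y_1$ and $u$ such that
\begin{gather}
\|e^\gamma y_1\|_{L^2(Q)}+\|e^\gamma u\|_{L^2(Q_\omega)}\le e^{C\rho^{2/3}}X_0,\label{eq:L2}\\
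\iint_Qy_1\,\mathcal L^*z=\iint_Q(F+\mathbf 1_\omega u)z\qquad\text{for all }z\in\mathcal Z.\notag
\end{gather}
Extend $y_1$ by zero to negative times, and change variables in the advanced term. The last identity then says that $y_1$ is the transposition solution, hence the mild solution, of
\[
\partial_ty_1-Ay_1=by_1+c\,(y_1\circ g)+F+\mathbf 1_\omega u,\qquad y_1(0)=0 .
\]
Therefore $y=\chi\bar y+y_1$ solves \eqref{sys}.

The function $\tilde y=e^\gamma y_1$ satisfies $\tilde y_t-A\tilde y=\tilde F$, where $\|\tilde F\|_{L^2(Q)}\le e^{C\rho^{2/3}}X_0$ by Lemma~\ref{lem:clock} and \eqref{eq:L2}. Since $A\le0$,
\[
\sup_{t\ge0}\|\tilde y(t)\|^2\le2\|\tilde F\|_{L^2(Q)}\|\tilde y\|_{L^2(Q)} .
\]
Together with $\rho^N\le e^\gamma$ and the bound \eqref{eq:energy} for $\bar y$ on $[0,2]$, this proves (i).

(ii) For $n\ge1$ let $X_n^2=\|y(t_n)\|^2+\int_{t_{n-1}}^{t_n}\|y\|^2dt$. The system restarted at time $t_n$ satisfies the same hypotheses with the same constants, its data have norm $X_n$, and its counting function is $N-n$.

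Put $n_i=2^i-1$. On $(t_{n_i},t_{n_{i+1}})$ we use the control given by (i) for the system restarted at $t_{n_i}$, with $\rho=\rho_i=2^{3(i+1)/2}$. For $n_i\le n\le n_{i+1}$ we have $(n!/n_i!)^{3/2}\le\rho_i^{\,n-n_i}$. Thus, for $n_i\le n<n_{i+1}$,
\begin{equation}\label{eq:block}
(n!)^{3/2}\Big(\sup_{[t_n,t_{n+1}]}\|y\|+\|u\|_{L^2((t_n,t_{n+1})\times\omega)}\Big)\le e^{C2^i}(n_i!)^{3/2}X_{n_i}.
\end{equation}
Taking $n=n_{i+1}-1$ and enlarging $C$, we get
\[
(n_{i+1}!)^{3/2}X_{n_{i+1}}\le e^{C2^i}(n_i!)^{3/2}X_{n_i}.
\]
By induction, $(n_i!)^{3/2}X_{n_i}\le e^{C2^i}X_0$. Insert this in \eqref{eq:block} and use $2^i\le n+1$.
\end{proof}

\section{Optimality}\label{sec:lower}
In this section
\[
P=\partial_t+\partial_x^2,\qquad m(x)=\exp\big(-\tfrac34|x|^{4/3}\big),\qquad k(x)=(1+x^2)^{1/6}.
\]
The lower bounds rest on an adjoint state that is very small away from one point. Until the end of Subsection~\ref{sec:correction}, $\eta$ and $\gamma$ denote the functions in the next statement, and all constants depend only on $L$. We shall apply it to rescaled versions of the earlier $\eta$ and $\gamma$.

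\begin{proposition}[A concentrated adjoint state]\label{prop:meshkov}
Let $\eta:\mathbb R\to\mathbb R$ be Lipschitz, with $L^{-1}\le\eta'\le L$ and $\eta(t)\ge t+1$. Let $\gamma:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and let $T>0$. There is a real, locally Lipschitz function $z$ on $\mathbb R^2$, with $z_{xx}\in L^\infty_{\rm loc}$, such that
\begin{gather}
|z|+k^{-1}|z_x|\le C_*e^\gamma m,\qquad z\ge C_*^{-1}e^\gamma\quad\text{for }|x|\le1,\label{eq:z-size}\\
|Pz|\le C_*e^{\gamma-\gamma\circ\eta}\,|z\circ\eta|\qquad\text{a.e. in }\{t<T\}.\label{eq:z-ineq}
\end{gather}
The constant $C_*$ depends only on $L$.
\end{proposition}

As in \cite{Mesh}, we glue exact solutions that decay faster and faster. The difficulty is that $Pz$ must vanish at all the zeros of $z\circ\eta$. We first move the gluing layers in time so that they avoid the degenerate zeros. We then cancel the error at the simple zeros by a small correction.

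\subsection{Gluing along moving layers}

\begin{lemma}[Position of the layers]\label{lem:theta}
Let $\Gamma$ be a translate of $\ell\mathbb Z$, where $0<\ell\le\pi$. There are $\delta\in(0,\ell/4]$ and a smooth function $\vartheta:\mathbb R\to[0,6]$ such that
\[
|\vartheta(t)-\vartheta(\eta(t))|\ge2\qquad\text{if }t\le T+1\text{ and }\dist(\eta(t),\Gamma)\le\delta .
\]
The number $\delta$ depends only on $\ell$ and $L$, and $\vartheta',\vartheta''$ are bounded in terms of $\ell$ and $L$.
\end{lemma}
\begin{proof}
Write $\eta^{-1}(\Gamma)$ as an increasing sequence $(s_l)_{l\in\mathbb Z}$; its gaps are at least $\ell/L$. Fix $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1=\zeta(0)$, and set
\[
\vartheta(t)=\sum_l\vartheta_l\,\zeta\big(2L(t-s_l)/\ell\big),\qquad\vartheta_l\in\{0,6\}.
\]
The terms have disjoint supports. Take $\vartheta_l=0$ when $s_l>T+2$. Since $\eta(s_l)\ge s_l+1$ and $\ell/(2L)<1$, the value $\vartheta(\eta(s_l))$ involves only indices larger than $l$. By downward induction we can therefore choose the remaining $\vartheta_l$ so that $|\vartheta(s_l)-\vartheta(\eta(s_l))|\ge3$. The Lipschitz constant of $\vartheta-\vartheta\circ\eta$ is bounded in terms of $\ell$ and $L$, so the conclusion holds for a small $\delta\le1/L$.
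\end{proof}

\begin{lemma}[Approximate solution]\label{lem:approx}
There are smooth real functions $W(t,x)$, $f(t,x)$ and $\tilde\gamma(t)$ with the following properties.
\begin{enumerate}
\item[(a)] $|\tilde\gamma-\gamma|+|\tilde\gamma'|\le C$, and $W=1$ for $|x|\le1$.
\item[(b)] $f=PW+\tilde\gamma'W$ for $t\le T$, and $f=0$ for $t\ge T+1$.
\item[(c)] $|\partial_t^p\partial_x^qW|+|\partial_t^p\partial_x^qf|\le Ck^{2p+q}m$ for $p\le1$ and $q\le2$.
\item[(d)] There is $\kappa_0=\kappa_0(L)>0$ such that, if $(t,x)\in\supp f$, the inequality
\begin{equation}\label{eq:nondeg}
|W|+k^{-1}|W_x|\ge\kappa_0m
\end{equation}
holds at the point $(\eta(t),x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $W$ will be even in $x$, so we work with $x\ge0$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. The constant $\kappa_0$ is decreased finitely many times below.

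\medskip\noindent\textbf{Step A: Exact solutions.}
For $j\ge1$ let
\[
E_j(t,x)=\exp\big((i-1)(\sqrt j\,x-j^2/4)+2ijt\big).
\]
Then $PE_j=0$. With $\ell_j=\sqrt j+\sqrt{j+1}$ and $x_j=(2j+1)\ell_j/4$, we have
\begin{equation}\label{eq:ratio}
E_{j+1}/E_j=e^{(i-1)X+2it},\qquad X=(x-x_j)/\ell_j .
\end{equation}
Moreover, $x_j=j^{3/2}+O(\sqrt j)$ and $x_{j+1}-x_j\ge\ell_{j+1}/2$. The line $\sqrt j\,x-j^2/4$ is tangent to $\frac34x^{4/3}$ at $x=j^{3/2}$, and the second derivative of the latter function is $O(1/j)$ on $[x_{j-1},x_{j+1}]$. Hence, on this interval and uniformly in $j\ge2$, $|E_j|$ is comparable to $m$ and $\sqrt j$ is comparable to $k$. We also note that
\begin{equation}\label{eq:elementary}
|\re w|+|\re((i-1)w)|\ge|w|/2,\qquad w\in\mathbb C .
\end{equation}
In particular, $\re E_j$ satisfies \eqref{eq:nondeg} on $[x_{j-1},x_{j+1}]$.

\medskip\noindent\textbf{Step B: The outer layers.}
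Let $\delta,\vartheta$ be given by Lemma~\ref{lem:theta} for $\Gamma=\frac\pi2+\pi\mathbb Z$, and put $\epsilon=\delta/28$. Let $j_0$ be a large integer. For $j\ge j_0$ and $x_j\le x\le x_{j+1}$ define, with $X$ as in \eqref{eq:ratio},
\[
W=\re\big(E_jB(t,X)\big),\qquad B=1+\chi\Big(\frac X\epsilon-\vartheta(t)\Big)\big(e^{(i-1)X+2it}-1\big).
\]
We call the closed set $\{0\le X/\epsilon-\vartheta(t)\le1\}$ the $j$th layer. It is contained in $\{0\le X\le\delta/4\}$, hence in $\{x_j\le x<x_{j+1}\}$. To its left $W=\re E_j$, and to its right $W=\re E_{j+1}$. The function $B$ does not depend on $j$, and
\begin{equation}\label{eq:PW}
PW=\re\Big(E_j\Big[B_t+2(i-1)\frac{\sqrt j}{\ell_j}B_X+\frac1{\ell_j^2}B_{XX}\Big]\Big).
\end{equation}

Let $(t,x)$ lie in the $j$th layer, with $\dist(t,\Gamma)\ge\delta$. Then $X+2t$ is at distance at least $\delta$ from $\pi+2\pi\mathbb Z$. Since $B$ is a convex combination of $1$ and $e^{-X}e^{i(X+2t)}$, it follows that $|B|\ge C^{-1}$. By \eqref{eq:elementary},
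\[
|W|+j^{-1/2}|W_x|\ge|E_j|\big(|B|/2-|B_X|/j\big).
\]
We fix $j_0\ge3$ so large that this gives \eqref{eq:nondeg} at all such points, and that $|E_{j_0}|\le1/2$ for $x\ge x_*:=x_{j_0-1}$.

\medskip\noindent\textbf{Step C: The central layer.}
Let $E=\re E_{j_0}$. The zeros of $E(\cdot,x_*)$ form a translate $\Gamma_*$ of $\frac\pi{2j_0}\mathbb Z$. Let $\delta_*,\vartheta_*$ be given by Lemma~\ref{lem:theta} for $\Gamma_*$. For a small $\epsilon_*\le1/7$ and $0\le x\le x_{j_0}$, define
\[
W=1-\chi_*\,(1-E),\qquad\chi_*=\chi\Big(\frac{x-x_*}{\epsilon_*}-\vartheta_*(t)\Big).
\]
The central layer is the set where the argument of $\chi$ lies in $[0,1]$. It is contained in $\{x_*\le x\le x_*+7\epsilon_*\}$, and $x_*+7\epsilon_*<x_{j_0}$. The function $W$ is now defined and smooth on $\mathbb R^2$, and it equals $1$ for $|x|\le x_*$.

There is $\kappa_1\in(0,1/2]$, independent of small $\epsilon_*$, such that $|E|\ge\kappa_1$ at the points of the central layer where $\dist(t,\Gamma_*)\ge\delta_*$. Consider such a point, and suppose that $|W|\le\kappa_1/2$. Then necessarily $E\le-\kappa_1$, and
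\[
\frac12\le\chi_*=\frac{1-W}{1-E}\le\frac{1+\kappa_1/2}{1+\kappa_1}<1 .
\]
Thus $\partial_x\chi_*\ge1/(C\epsilon_*)$ and $W_x\le-1/(C\epsilon_*)+C$, with $C$ independent of $\epsilon_*$. We fix $\epsilon_*$ so that this forces $W_x\le-1$. Then \eqref{eq:nondeg} holds in the central layer whenever $\dist(t,\Gamma_*)\ge\delta_*$.

\medskip\noindent\textbf{Step D: Growth in time and conclusion.}
The set
\[
\mathcal B=\{t:\dist(t,\Gamma)\le\delta\}\cup\{t:\dist(t,\Gamma_*)\le\delta_*\}
\]
is closed and $\pi$-periodic. It is not all of $\mathbb R$, because $\delta\le\pi/4$ and $\delta_*\le\pi/(8j_0)$. Its complement therefore contains $J+\pi\mathbb Z$ for a fixed open interval $J$. The intervals $\eta^{-1}(J+l\pi)=(\alpha_l,\beta_l)$ have length at least $|J|/L$, and $\alpha_{l+1}-\alpha_l\le\pi L$. Define
\[
\tilde\gamma(t)=\gamma(\alpha_l)+\big(\gamma(\alpha_{l+1})-\gamma(\alpha_l)\big)\,\chi\Big(\frac{t-\alpha_l}{\beta_l-\alpha_l}\Big),\qquad\alpha_l\le t\le\alpha_{l+1}.
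\]
Then $|\tilde\gamma-\gamma|+|\tilde\gamma'|+|\tilde\gamma''|\le C$, and $\tilde\gamma'(t)=0$ when $\eta(t)\in\mathcal B$. Set
\[
f=(1-\chi(t-T))(PW+\tilde\gamma'W).
\]
Properties (a) and (b) are clear. Property (c) follows from Step A and \eqref{eq:PW}, since the bracket in \eqref{eq:PW} and its derivatives of the required orders are bounded uniformly in $j$.

To prove (d), let $(t,x)\in\supp f$, so that $t\le T+1$. If $(\eta(t),x)$ lies in no layer, then near this point $W$ equals $1$ or some $\re E_j$, and \eqref{eq:nondeg} holds. Suppose that $(\eta(t),x)$ lies in the $j$th layer. If we had $\dist(\eta(t),\Gamma)<\delta$, then $\tilde\gamma'$ would vanish near $t$, and $|\vartheta(t)-\vartheta(\eta(t))|\ge2$ would place $(t,x)$ outside all the layers. Then $f$ would vanish near $(t,x)$, a contradiction. Hence $\dist(\eta(t),\Gamma)\ge\delta$, and Step B applies. The central layer is treated in the same way, using $\vartheta_*$ and Step C.
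\end{proof}

\subsection{Correction along the nodal curves}\label{sec:correction}
\begin{proof}[Proof of Proposition~\ref{prop:meshkov}]
Fix an even function $H\in C_c^\infty(-1,1)$ with $H(v)=v^2/2$ near $0$. For $0<\lambda<1$ put $H_\lambda(v)=\lambda^2H(v/\lambda)$. Then
\begin{equation}\label{eq:H}
|H_\lambda(v)|+|H_\lambda'(v)|\le C\min\{\lambda,|v|\},\qquad|H_\lambda''(v)-1|\le C\min\{1,|v|/\lambda\}.
\end{equation}
We define a correction $R$ by
\begin{equation}\label{eq:R}
R=-fk^{-2}H_\lambda(kd),\qquad U=(W+R)\circ\eta,
\end{equation}
where $d(t,x)$ is the distance from $x$ to the zero set of $U(t,\cdot)$, and $H_\lambda(\infty)=0$. For $t\ge T+1$ this means $R=0$. Since $\eta(t)\ge t+1$, the formula then determines $R$ by successive backward steps of length one. Write
\[
[R]_s=\operatorname*{ess\,sup}_{t>s,\ x\in\mathbb R}\ m^{-1}\big(|R|+k^{-1}|R_x|+k^{-2}|R_t|\big).
\]

We claim that there are $\kappa\in(0,1/2)$ and $\lambda$, depending only on $L$, with the following property. \emph{If $R$ is locally Lipschitz on $\{t>s+1\}$ and $[R]_{s+1}\le\kappa$, then $R$ is locally Lipschitz on $\{t>s\}$, $[R]_s\le\kappa$, and}
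\begin{equation}\label{eq:claim}
|R_{xx}|\le Cm,\qquad|R|+|f+PR|\le C\lambda^{-1}|U|\qquad\text{a.e. in }\{t>s\}.
\end{equation}

Outside $\supp f$ there is nothing to prove. Let $(\bar t,\bar x)\in\supp f$ with $\bar t>s$, and put $\bar k=k(\bar x)$ and $\bar m=m(\bar x)$. We use the variables $\hat t=\bar k^2(t-\bar t)$ and $\hat x=\bar k(x-\bar x)$, always restricted to $t>s$, and the functions
\[
\hat U=U/\bar m,\qquad\hat f=f/\bar m,\qquad\hat k=k/\bar k,\qquad\hat d=\bar kd,\qquad\hat R=\bar k^2R/\bar m .
\]
With $\hat P=\partial_{\hat t}+\partial_{\hat x}^2$, we have
\[
\hat R=-\hat f\hat k^{-2}H_\lambda(\hat k\hat d),\qquad f+PR=\bar m(\hat f+\hat P\hat R).
\]
For $|\hat x|\le1$, the ratios $\hat k$ and $m/\bar m$ are bounded above and below, because $|m'|\le km$. The derivatives of $\hat k$ and $\hat f$, up to order one in $\hat t$ and two in $\hat x$, are bounded there.

By (c), the function $(W\circ\eta)/\bar m$ and its $\hat x$-derivative are uniformly Lipschitz in the new variables. By (d), one of them has modulus at least $\kappa_0/2$ at the origin. By assumption, $(R\circ\eta)/\bar m$ and its first derivatives are bounded by $C\kappa$. We can therefore fix $\kappa$ and $\alpha\in(0,1)$, depending only on $L$, such that one of the following holds throughout the box $|\hat t|,|\hat x|<\alpha$:
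\[
|\hat U|\ge\kappa_0/4,\qquad\text{or}\qquad\hat U_{\hat x}\ge\kappa_0/4,\qquad\text{or}\qquad\hat U_{\hat x}\le-\kappa_0/4 .
\]
From now on let $|\hat t|<\alpha$ and $|\hat x|<\alpha/2$. If $|\hat U|<\kappa_0\alpha/8$ at such a point, we are in one of the monotone cases, and there is a zero at distance at most $4|\hat U|/\kappa_0$. In all cases, therefore,
\begin{equation}\label{eq:Ud}
\min\{1,\hat d\}\le C|\hat U| .
\end{equation}
We cover this smaller box by two open sets.

The set $\{\hat d>\alpha/8\}$ is open, because the zero set of $U$ is closed. If $\lambda$ is small, then $\hat R=0$ on this set, and \eqref{eq:claim} follows there from $|\hat f|\le C$ and \eqref{eq:Ud}.

At a point where $\hat d<\alpha/4$, we are in a monotone case, and the nearest zero is the only zero $\xi(\hat t)$ of $\hat U(\hat t,\cdot)$ in $(-\alpha,\alpha)$. This zero persists for nearby times. It is a Lipschitz function of $\hat t$, with
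\[
|\xi'|\le4\kappa_0^{-1}\|\hat U_{\hat t}\|_\infty\le C .
\]
Thus $\{\hat d<\alpha/4\}$ is open as well. Since $H_\lambda$ is even, on this set
\[
\hat R=-\hat f\hat k^{-2}H_\lambda(v),\qquad v=\hat k\,(\hat x-\xi(\hat t)).
\]
Here $|v|\le C\hat d$ and $v_{\hat x}=\hat k+O(\hat d)$, while $v_{\hat t}$ and $v_{\hat x\hat x}$ are bounded. By \eqref{eq:H},
\begin{gather*}
|\hat R|+|\hat R_{\hat x}|+|\hat R_{\hat t}|\le C\min\{\lambda,\hat d\},\qquad|\hat R_{\hat x\hat x}|\le C,\\
\hat f+\hat P\hat R=\hat f\big(1-\hat k^{-2}v_{\hat x}^2H_\lambda''(v)\big)+O(\hat d)=O(\hat d/\lambda).
\end{gather*}
Together with \eqref{eq:Ud} and $\bar k\ge1$, this proves \eqref{eq:claim} and $[R]_s\le C\lambda$. The constant does not depend on $s$ or $\lambda$, so the claim follows by fixing $\lambda\le\kappa/C$.

By induction, starting from $[R]_{T+1}=0$, the conclusions of the claim hold on all of $\mathbb R^2$. Set $z=e^{\tilde\gamma}(W+R)$. Then \eqref{eq:z-size} follows from (a), (c) and $[R]_s\le\kappa<1/2$. For $t<T$, property (b) and \eqref{eq:claim} give
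\[
|Pz|=e^{\tilde\gamma}|f+PR+\tilde\gamma'R|\le Ce^{\tilde\gamma}|U|=Ce^{\tilde\gamma-\tilde\gamma\circ\eta}|z\circ\eta|,
\]
which implies \eqref{eq:z-ineq}.
\end{proof}

\subsection{A local obstruction to fast decay}
We return to the delay of Hypothesis~\ref{hyp:delay}. No boundary condition is imposed in the next statement.

\begin{proposition}\label{prop:local}
Let $J$ be a nonempty bounded open interval. There is $C_J>0$ with the following property. For every $\rho\ge C_J$, there are a unit vector $\zeta\in L^2(J)$ and a real measurable function $c$ on $(0,\infty)\times J$, with $|c|\le1$ and $c=0$ for $t<t_1$, such that
\[
|\langle Y(0),\zeta\rangle_{L^2(J)}|\le\exp(-\rho^{2/3}/C_J)\,\sup_{t\ge0}\rho^{N(t)}\|Y(t)\|_{L^2(J)}
\]
for every $Y\in C([0,\infty);L^2(J))$ that solves $Y_t=Y_{xx}+c\,(Y\circ g)$ in the sense of distributions in $(0,\infty)\times J$.
\end{proposition}
\begin{proof}
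We may take $J=(-r_0,r_0)$. In this proof, norms and scalar products are those of $L^2(J)$. Let $\gamma$ be given by Lemma~\ref{lem:clock} for $\rho/2$, and set $V=\rho/(2C_*L^3)$. For large $\rho$ we have $\gamma'\le V$, $V\tau_*\ge1$ and $Vr_0^2\ge4$. Put
\[
\theta=\exp\big(-\tfrac14(Vr_0^2)^{2/3}\big),
\]
and choose $n\ge1$ with $2^{-n}\le\theta$.

Extend $V\eta(t/V)$ and $\gamma(t/V)$ to negative $t$ with slopes $1$ and $0$, respectively. Proposition~\ref{prop:meshkov} applies to these functions with $T=Vt_n$. The function $Z(t,x)=z(Vt,\sqrt V\,x)$ satisfies, for $0<t<t_n$,
\[
|PZ|\le C_*V\,\frac{2L^2}\rho\,|Z\circ\eta|\le\eta'\,|Z\circ\eta| .
\]
We can thus define $c$ on $(t_1,t_{n+1})\times J$, with $|c|\le1$, by
\[
PZ+\eta'\,(cZ)\circ\eta=0\qquad\text{in }(0,t_n)\times J .
\]
We set $c=0$ where $Z=0$, and at all other times.

Let $\chi\in C_c^\infty(J)$ equal $1$ on $[-r_0/2,r_0/2]$. Put $\Phi=\chi Z$ and $\Psi=2\chi'Z_x+\chi''Z$, so that $P\Phi+\eta'(c\Phi)\circ\eta=\Psi$ for $0<t<t_n$. From \eqref{eq:z-size} and $\frac34\,2^{-4/3}>\frac14$, we obtain
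\[
\|\Phi(0)\|\ge C^{-1}V^{-1/4},\qquad\|\Phi(t)\|\le CV^{-1/4}e^{\gamma(t)},\qquad\|\Psi(t)\|\le CV^{3/4}\theta\,e^{\gamma(t)}.
\]
The function $\Phi$ is compactly supported in $x$, and $\Phi_t,\Phi_{xx}$ are locally bounded. After mollification it can be used as a test function, which gives
\[
\frac d{dt}\langle Y,\Phi\rangle=\langle Y,P\Phi\rangle+\langle c\,(Y\circ g),\Phi\rangle .
\]
Integrate over $(0,t_n)$ and change variables in the advanced term. Since $c=0$ before $t_1$, the result is
\[
\langle Y(0),\Phi(0)\rangle=\langle Y(t_n),\Phi(t_n)\rangle+\int_{t_n}^{t_{n+1}}\langle c\,(Y\circ g),\Phi\rangle\,dt-\int_0^{t_n}\langle Y,\Psi\rangle\,dt .
\]
Let $S=\sup_t\rho^{N(t)}\|Y(t)\|$. Since $e^\gamma\le(\rho/2)^{N+1}$, both $e^\gamma\|Y\|$ and, for $t\ge t_1$, $e^\gamma\|Y\circ g\|$ are at most $\rho^22^{-N}S$. Also $\int_0^\infty2^{-N}dt\le2\tau^*$. With $\zeta=\Phi(0)/\|\Phi(0)\|$ we conclude that
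\[
|\langle Y(0),\zeta\rangle|\le C\rho^2(2^{-n}+V\theta)S\le C\rho^3\theta S .
\]
For large $\rho$, this is the asserted inequality.
\end{proof}

\subsection{Proof of optimality}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $I$ we use the Liouville transformation $dr=dx/\sqrt a$, $Y=a^{1/4}y$. It is an isometry from $L^2(I)$ onto $L^2(J)$, where $J$ is the image of $I$. With $p=a^{1/4}$,
\[
p\,(ay_x)_x=Y_{rr}-\frac{p_{rr}}pY,\qquad\frac{p_{rr}}p=\frac{a''}4-\frac{(a')^2}{16a}.
\]
By \eqref{eq:b}, and because $I\cap\omega=\emptyset$, every controlled solution satisfies
\[
Y_t=Y_{rr}+c\,(Y\circ g)\qquad\text{in }(0,\infty)\times J .
\]
We identify $L^2(J)$ with a subspace of $L^2(0,1)$ through this isometry, and we take $c=0$ outside $I$. Part (i) is then Proposition~\ref{prop:local} with $y_0=\zeta$.

For (ii), set $\Omega(\rho)=\sup_{n\ge0}(\rho\varepsilon_n)^n(n!)^{-3/2}$. For every $\varepsilon>0$ and every $n$,
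\[
(\rho\varepsilon)^n(n!)^{-3/2}\le\exp\big(\tfrac32(\rho\varepsilon)^{2/3}\big).
\]
Since $\varepsilon_n\le\varepsilon$ for all but finitely many $n$, it follows that $\ln\Omega(\rho)=o(\rho^{2/3})$. Choose disjoint nonempty open intervals $J_i\subset J$, $i\ge1$, and then $\rho_i\ge C_{J_i}$ such that
\[
\exp(-\rho_i^{2/3}/C_{J_i})\,\Omega(\rho_i)\le1/i .
\]
Let $c_i$ and $\zeta_i$ be given by Proposition~\ref{prop:local} for $J_i$ and $\rho_i$. Define $c=c_i$ on $(0,\infty)\times J_i$, and $c=0$ elsewhere.

Suppose that the upper limit in (ii) is finite for some history and some control. By continuity of $y$, there is $S<\infty$ such that
\[
\|y(t)\|_{L^2(I)}\le S\,\varepsilon_{N(t)}^{N(t)}(N(t)!)^{-3/2}\qquad\text{for all }t\ge0 .
\]
Proposition~\ref{prop:local} then gives $i\,|\langle y_0,\zeta_i\rangle|\le S$ for every $i$. But the $\zeta_i$ are unit vectors. By the Banach--Steinhaus theorem, $\sup_ii\,|\langle y_0,\zeta_i\rangle|=\infty$ for all $y_0$ in a dense $G_\delta$ subset of $L^2(0,1)$. This proves (ii).
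\end{proof}

\section{Boundary control}\label{sec:boundary}
We now take $u=0$ in \eqref{sys} and replace the condition at $x=1$ by $y(t,1)=v(t)$. By a controlled solution we mean a variational solution, continuous in time with values in $L^2(0,1)$, whose trace at $x=1$ is $v$.

\begin{corollary}
Theorem~\ref{thm:upper} holds for the boundary problem, with the $L^2$ norms of $u$ replaced by those of $v$. Theorem~\ref{thm:lower} holds for all its controlled solutions, for any nonempty open interval $I\Subset(0,1)$ with $a\in C^2(\overline I)$.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:lower} uses only the equation in $(0,\infty)\times I$, so it is unchanged.

For Theorem~\ref{thm:upper} we enlarge the domain, as in \cite[Section~4]{ABFM}. Continue $a$ to a positive $C^1$ function on $(0,2]$, and continue $b$, $c$ and the data by zero. Hypothesis~\ref{hyp:a} survives the rescaling of $(0,2)$ to $(0,1)$, so Theorem~\ref{thm:upper} applies with a control region $\omega\Subset(1,2)$. Restrict the resulting solution $y$ to $(0,1)$ and put $v=y(\cdot,1)$. The trace inequality at $x=1$ and \eqref{eq:energy}, applied from time $t_n$, give
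\[
\|v\|_{L^2(t_n,t_{n+1})}\le C\big(X_n+\|u\|_{L^2((t_n,t_{n+1})\times\omega)}\big),
\]
where $X_n$ is defined for the extended solution as in the proof of Theorem~\ref{thm:upper}. Part (ii) follows after enlarging $C$. For part (i), use the distributed result with $2\rho$ in place of $\rho$, and sum over $n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Without a decay assumption on the delayed coefficient, a localized control can still impose the rate $C^{N(t)}(N(t)!)^{-3/2}$. When $a$ is $C^2$ on some interval outside the control region, $C$ cannot be replaced by any sequence tending to zero for the whole class of bounded coefficients. The exponent is the same for every order of degeneracy $K\in[0,2)$. Apart from its structural constants, the delay enters only through the number $N(t)$ of iterations of the delay map. We have not determined the best rate for a prescribed coefficient $c(t,x)$, nor whether the exponent $3/2$ can be reached under the sole one-sided condition $xa'\le K_aa$.

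\end{document}
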